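# Sharp Lightcone Thresholds and Proper Learning of All-to-All Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local inversion learns a circuit by removing gates one at a time. Each removal needs a pivot, an outer gate whose deletion disconnects an input from an output. For random all-to-all layered circuits of $k$-qubit gates, Kordonowy and Watkins located the loss of pivots within an unspecified constant of depth $t=\log_k n+\log_k\ln n$. We show that their window contains two sharp thresholds. Removal from the front succeeds up to depth $t+1$. Removal from both ends succeeds up to $t+1+\log_k2$, where the last pivot disappears. Both locations are exact up to $o(1)$ and also hold for independent layers. We find limit laws within the transitions and show that, for $k\ge3$, a single pivot typically makes the whole circuit removable. For gates drawn from a public list of Haar-random unitaries, we obtain exact proper learning in polynomial time at depth $t+\Delta$, for all fixed $k$ and $\Delta$. This includes depths with no pivots.

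## 1 Introduction

A shallow quantum circuit is specified by a short list of few-qubit gates, and one would like to know when that list can be recovered from the circuit's behavior. Huang et al. [1] learn any constant-depth circuit in polynomial time, although their reconstruction uses extra qubits. *Proper* learning requires the output to keep the original layout and gate family. Fefferman, Ghosh, and Zhan [2] achieve this for random brickwork circuits of logarithmic depth, given queries. Arunachalam, Huang, and Sinha [3] recently did so from copies of the output state, on lattices of fixed dimension. Both algorithms use the edge of a lightcone to test candidate inverses of a single gate.

Without a lattice, lightcones grow exponentially and soon have no edge. Kordonowy and Watkins [4], developing an approach also outlined in [5], ask how long the necessary *pivot gates* survive in a random all-to-all layout. Put
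$$t=\log_k n+\log_k\ln n .$$
Their main theorem [4, Theorem 5.3] concerns layouts in which no qubit pair shares a gate in consecutive layers. It provides a constant $\Delta_k$ such that, with high probability, every gate has pairwise-distinct lightcones when the depth is at most $t-\Delta_k$, and no pivot exists when it is at least $t+\Delta_k$.

They leave open the threshold for independent layers, the depth gained by removing gates from both ends, and learning guarantees for $k>2$. We address these questions and resolve the window between their two bounds.

### Overview of present work and results

Theorem 5.1 gives the following transitions, both for the ensemble of [4] and for independent layers.

| Property | Critical depth | Window width |
|---|---|---|
| Pairwise-distinct lightcones | $1+\log_k\big(n\ln\frac{2n}{k\ln n}\big)=t+1-o(1)$ | $O(1/\ln^2n)$ |
| Complete removal from the front | $1+\log_k\big(n\ln\frac{n}{\ln n}\big)=t+1-o(1)$ | $O(1/\ln^2n)$ |
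| Complete removal from both ends | $t+1+\log_k2$ | $O(1/\ln n)$ |
| Existence of a pivot | $t+1+\log_k2$ | $O(1/\ln n)$ |

Thus the theorem of [4] holds for every $\Delta_k>1+\log_k2$ and fails below that value. The advantage of alternating between the ends, observed numerically in [4] for $k=2$, is asymptotically $\log_k2$ layers. For example, if $k=2$ and $t$ stays bounded away from the integers, forward removal works through depth $\lfloor t\rfloor+1$ and alternating removal through depth $\lfloor t\rfloor+2$, and neither works further.

The agreement of the last two rows is the main structural result. Near that depth, almost no outer gate is a pivot. We prove that removing one second-layer gate starts a cascade, which passes between the two ends until it clears the circuit.

We also show that back pivots can be learned without inverse queries, and that a test remains usable when its witness lies behind a bounded number of unknown gates. This gives polynomial-time learning at any constant distance beyond the thresholds (Corollary 5.2).

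### Connections to random graphs and information spreading

As noted in [4], the scale $t$ also occurs in rumor spreading [6]. Our growth estimate refines the analysis in [4] of early collisions followed by contraction of the unreached set. Growing neighborhoods from two endpoints and studying their intersection is the classical approach to distances in random regular graphs [7, 8]. We also use the switching method, surveyed in [9]. The cascade requires an additional argument, because each removal changes which connections matter.

### Paper organization

Sections 2 and 3 define the ensembles and the removal process. Section 4 gives the learning algorithm. Section 5 proves the thresholds, using estimates established in Appendix A. Section 6 lists remaining questions.

## 2 Preliminaries

Fix $k\ge2$, let $n\to\infty$ through multiples of $k$, and put $m=n/k$. Constants may depend on $k$, and $c$ denotes a positive constant. The notation $\tilde O$ hides powers of $\ln n$, and $(a)_r$ is a falling factorial. *High probability* means $1-o(1)$, and *overwhelming probability* means $1-n^{-\omega(1)}$.

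A layout of depth $d$ has layers $\mathcal L_1,\dots,\mathcal L_d$. Each consists of $m$ gates whose supports partition the qubits into $k$-sets. In the **independent ensemble**, the partitions are independent and uniform. In the **single-overlap ensemble** of [4], each is uniform subject to sharing no qubit pair with its predecessor.

A *junction* is the set of wires between two consecutive layers, and a *port* is a place where a wire meets a gate. Number the gates and their ports uniformly at random. The junctions are then independent. Each is a uniform bijection between two sets of $n$ ports, conditioned in the single-overlap ensemble to have no parallel wires. The conditioning event has probability tending to $e^{-(k-1)^2/2}$ [4, acceptance probability lemma]. Conditioning one junction therefore raises probabilities by at most a constant factor.

Both ensembles are invariant under reversal and under renumbering the gates on one side of a junction. Any run of consecutive layers is a sample from the same ensemble. Every definition and statement below has a *mirror image* under reversal.

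## 3 Lightcones and gate removal

If a wire leads from gate $u$ to gate $v$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. An earlier gate *reaches* a later one if a directed path joins them. Otherwise the two *miss* each other. The *forward lightcone* of a wire is the set of outputs it reaches. A gate is *full* if it reaches every output.

**Definition 3.1 (Pivots and lightcone structure [4]).** A *front pivot* is a gate without parents whose output wires do not all have the same forward lightcone. A *back pivot* is its mirror image. A layout has *good lightcone structure* if it can be emptied by successively removing pivots, and *good forward lightcone structure* if front pivots suffice. It has *pairwise-distinct lightcones* if any two output wires of any gate have different forward lightcones.

For independent layers, we merge consecutive gates with identical supports, as in [4]. We also exempt two wires entering the same gate from pairwise distinctness. Neither convention affects the single-overlap ensemble.

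Call a gate *repeated* if all its output wires enter one gate. Call it **forward-live** if it is repeated or its output wires do not all have the same forward lightcone. The mirror notion is **backward-live**. Deleting a repeated front gate amounts to merging it with its child. The permitted moves are therefore to remove forward-live gates at the front and backward-live gates at the back.

**Lemma 3.2 (Removal; cf. [4, Section 4]).**

1. Removing outer gates preserves liveness and reachability among the remaining gates.
2. If $w$ has lost a child, and one child of $G$ reaches $w$ while another misses it, then $G$ is forward-live.
3. A layout has good forward lightcone structure exactly when all its gates are forward-live.

*Proof.* An outer gate lies on no path between two other gates. Front removal changes no remaining forward lightcone, which gives part 3. Restoring a back gate sends equal lightcones to equal lightcones, so removing it preserves distinctness. If a repeated gate loses its child, its wires become distinct outputs. This proves part 1. For part 2, the wire from $w$ to its lost child is now an output. ∎

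## 4 Learning via local inversion

We use the gate ensemble of [3]. A public list contains $M$ independent Haar-random $k$-qubit unitaries, where $n^3\le M\le\operatorname{poly}(n)$. Each circuit gate is an independent uniform entry of the list. As in [4], the learner knows the layout and can apply the listed inverses exactly. It may query the circuit but not its inverse.

A *witness* for a gate $G$ is a later wire $z$ that is reached from one output wire $b$ of $G$ and not from another output wire $a$. Its *cover* is the set of all gates that $z$ reaches. A front pivot has a witness with empty cover.

The following argument, which varies a few gates while the rest stay fixed, comes from [3].

**Lemma 4.1 (Anti-concentration).** Let $f$ depend on $L$ independent Haar-random $k$-qubit unitaries. Suppose it is a polynomial of degree at most $r$ in the entries and conjugate entries of each, and that $\sup|f|\ge1$. Then $\Pr(|f|\le\tau)\le K^L\tau^\theta$, where $K,\theta>0$ depend only on $k$ and $r$.

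*Proof.* For a nonzero polynomial $P$ of degree at most $r$ in one such unitary, [3, Theorem 1.2] states that
$$\Pr(|P|\le\epsilon\sup|P|)\le64\cdot4^k\epsilon^{1/(24\pi r)}.$$
The earlier inequality of [2] would also suffice. Integrating gives $\mathbb E|P|^{-\theta}\le K(\sup|P|)^{-\theta}$ for suitable $K,\theta$.

Let $f_i$ be the maximum of $|f|$ with its first $i$ arguments fixed. Freezing the arguments after the $i$th at a maximizer for $f_{i-1}$ shows that the conditional mean of $f_i^{-\theta}$ is at most $Kf_{i-1}^{-\theta}$. Hence $\mathbb E|f|^{-\theta}\le K^L$, and Markov's inequality applies. ∎

**Theorem 4.2 (Learning a fixed layout).** Fix a constant $J$ and a layered layout of depth $O(\ln n)$ without repeated gates. Suppose that either

- (a) the layout has good lightcone structure, or
- (b) every gate is forward-live or has two witnesses with disjoint covers of at most $J$ gates each.

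Then a polynomial-time algorithm recovers every gate, with high probability over the list, circuit, and measurements.

*Proof.* Since $(md)^2=o(M)$, with high probability no entry is used twice. Condition on such an assignment of entries to locations. The entries remain independent and Haar-random.

Choose the removal order and witnesses from the layout, proceeding from front to back in case (b). If all previous gates were identified correctly, one query and known inverses implement the residual circuit. For a unitary $\Lambda$ implemented in this way, put
$$f=2^{-n}\operatorname{Tr}\big[Z_z\Lambda Z_a\Lambda^\dagger\big],$$
where $Z_a,Z_z$ are Pauli operators on the qubits of wires $a,z$. To estimate $f$, apply $\Lambda$ to a uniformly random basis state and multiply the signs of input bit $a$ and measured bit $z$.

*Front pivots.* Write the residual unitary as $RG$, and test a candidate entry $G'$ with $\Lambda=RGG'^\dagger$. The correct entry gives $f=0$, since $a$ does not reach $z$ in $R$.

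For a wrong entry, choose a path from $b$ to $z$. Treat $G$ and the gates on this path as variables, and fix all other entries. Set each path gate to a qubit permutation that follows the path, so that $RZ_bR^\dagger=Z_z$. The value of $G'$ is now determined, even if it occurs on the path. Setting $G=\mathrm{SWAP}_{ab}G'$ gives $f=1$. Thus Lemma 4.1 applies with $L\le d$.

*Back pivots.* Cyclicity of the trace gives $f=2^{-n}\operatorname{Tr}[Z_a\Lambda^\dagger Z_z\Lambda]$. The front test for the inverse circuit can therefore be run with forward queries, and its analysis is unchanged.

*Nonempty covers.* Write the residual unitary as $U_SRG$, where $S$ is the cover. For every candidate $G'$ and every guess $S'$ of the entries in $S$, use
$$\Lambda=U_{S'}^\dagger U_SRGG'^\dagger .$$
Accept $G'$ if, for each of the two witnesses, some guess gives $f=0$. The correct entry is accepted.

A wrong entry $G'$ occurs in at most one of the covers, so let $S$ be a cover not containing it. Fix any guess $S'$, and include the entries of $S$ among the variables. Set the path gates and $G$ as before. Draw an arrow from each entry of $S$ to the entry that $S'$ places at its location. Give each entry of $S$ the value of the first entry outside $S$ found by following arrows, or the identity if there is none. Then $U_S=U_{S'}$ and $f=1$. Lemma 4.1 applies with $L\le d+J$ and $r=2J+4$.

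There are at most $2mdM^{J+1}$ tests. For a suitable inverse-polynomial $\tau$, with high probability all the wrong-entry statistics considered above satisfy $|f|>\tau$. Estimate every statistic to accuracy $\tau/3$, and treat magnitudes below $\tau/2$ as zero. This takes polynomially many queries and, by induction, identifies every gate. ∎

## 5 Thresholds in random layered circuits

Define
$$x_d=\frac{k^{d-1}}n,\qquad \mu_d=me^{-x_d},\qquad \lambda_d=m^2e^{-x_d},$$
omitting the subscript at the actual depth. A typical second-layer gate misses about $\mu$ last-layer gates on average, so $\lambda$ measures the total number of such missed pairs.

**Theorem 5.1 (Sharp lightcone thresholds).** Fix $k\ge2$ and sample a layout of any depth $d=d(n)$ from either ensemble.

1. It has pairwise-distinct lightcones with probability $\exp\big(-\binom k2me^{-2\mu}\big)+o(1)$.
2. It has good forward lightcone structure with probability $\exp(-me^{-k\mu})+o(1)$.
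3. If $\lambda\to\infty$, it has good lightcone structure with high probability. If $\lambda\to0$, it has no pivot with high probability.
4. If the ensemble is single-overlap or $k\ge3$, it has a pivot with probability $1-e^{-2\lambda}+o(1)$. For $k\ge3$, with high probability it has good lightcone structure if and only if it has a pivot.

The table in the introduction follows by solving $2\mu=\ln n+O(1)$, $k\mu=\ln n+O(1)$, and $x=2\ln n+O(1)$.

**Corollary 5.2 (Learning beyond the thresholds).** Fix $k\ge2$ and $\Delta>0$. Single-overlap circuits of depth $d\le t+\Delta$, with gates drawn as in Section 4, admit exact proper learning in polynomial time with high probability.

Throughout the proofs, $d_*$ denotes the largest depth with $\mu_{d_*}\ge2\ln n$. Thus $x\ge(1-o(1))\ln n$ whenever $d>d_*$. We also use the identities
$$\mu_{d-1}=m(\mu_d/m)^{1/k},\qquad \lambda_{d+1}=m^{2-k}\mu_d^k. \tag{1}$$
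By passing to subsequences, we may assume that the quantities in Theorem 5.1 converge in $[0,\infty]$.

### 5.1 Growth and wiring estimates

The three lemmas of this subsection are proved in Appendix A.

Put $\ell_0=\lceil12\log_k\ln n\rceil$. For a set $V$ of one or two gates in layer $i\le3$, define its *weight*
$$W(V)=k^{i-\ell_0}\,\#\{\text{gates of }\mathcal L_{\ell_0}\text{ reached from }V\}.$$
Two gates in the first three layers are *close* if they reach a common gate of $\mathcal L_{\ell_0}$. Each gate is close to $\tilde O(1)$ others. We have $W(u)\le1$ and $W(u,u')\le W(u)+W(u')$, with equality in the latter exactly when $u,u'$ are not close. The last three layers use the mirror definitions.

**Lemma 5.3 (Growth).**

1. For fixed $V$, $\Pr(W(V)\ne|V|)=\tilde O(n^{-1})$.
2. For fixed $V$, outside an event of probability $\tilde O(n^{-2})$ we have $W(V)\ge|V|-1/2$, and a single gate has weight at least $2/3$ unless $k=2$ and it is repeated.
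3. With overwhelming probability, for every $V$ with $W(V)\ge1/2$ and every $\ell\ge\ell_0$, the number of gates in $\mathcal L_\ell$ missed by all of $V$ is
$$\big(1+O(\ln^{-3}n)\big)\,m\exp\big(-W(V)k^{\ell-i}/m\big)+\tilde O(1). \tag{2}$$
If $k^\ell\le n^{2/3}$, the number reached is $(1+O(\ln^{-3}n))W(V)k^{\ell-i}$.

Subtracting two instances of (2) gives a useful consequence. Suppose $W(u,u')\ge3/2$ and $p=\exp(-k^{\ell-i}/m)$ lies in $[n^{-2/3},n^{-c}]$. Then
$$\#\{v\in\mathcal L_\ell: u\text{ misses }v,\ u'\text{ reaches }v\}\ge\big(1-O(\ln^{-3}n)\big)mp. \tag{3}$$

Call $u$ *regular* if $W(u)=1$ and $W(u,u')\ge3/2$ for every other $u'$ in its layer. A layout is *typical* if the following hold in its first and last three layers:

- The estimates in part 3 hold.
- The bounds in part 2 hold for every gate, and for every two distinct children of a common gate (parents, at the back).
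- All but $\tilde O(1)$ gates are regular.

A gate's children are determined independently of the later junctions. Union bounds and Markov's inequality therefore show that layouts of depth at least $d_*$ are typical with high probability. A subset of the junctions is called typical if it satisfies those properties that it determines.

Next, view a junction from one of its layers $\mathcal L$. It partitions the ports of $\mathcal L$ into *blocks*, one for each gate on the other side. A $k$-set of ports is *admissible* if its ports lie on distinct gates. A family $\mathcal F$ of $k$-subsets of $\mathcal L$ is *hit* if it contains the neighbor set of some gate on the other side. Put
$$\alpha(\mathcal F)=k!\,|\mathcal F|/m^{k-1}.$$

**Lemma 5.4 (One junction).** Let $N\subseteq\mathcal L$ satisfy $|N|\le\delta m$, where $1/n\le\delta=o(1)$.

1. Condition on a possible event that prescribes $j=o(m)$ blocks and forbids some $k$-sets of ports of $N$. Two given unused ports share a block with probability $O(1/n)$. An admissible, unforbidden set of unused ports is a block with probability $(1+O(\delta))/\binom{n-kj-1}{k-1}$.
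2. If all members of $\mathcal F$ lie in $N$, then $\Pr(\mathcal F\text{ is not hit})=\exp(-(1+O(\delta))\alpha(\mathcal F))$.
3. If $\alpha(\mathcal F)=O(1)$ and each gate lies in $o(m^{k-1})$ members, then $\Pr(\mathcal F\text{ is not hit})=e^{-\alpha(\mathcal F)}+o(1)$.

**Lemma 5.5 (Forbidden positions).** Let $D\subseteq A\times B$, where $A,B\subseteq[m]$ have size at most $f=o(m)$. The graph of a uniform permutation of $[m]$ avoids $D$ with probability $\exp(-(1+O(f/m))|D|/m)$.

### 5.2 Equal lightcones

We first show that, near the forward threshold, two lightcones typically coincide only when both are full.

**Lemma 5.6.** Let $\mathcal E$ be the event that two fixed distinct gates $g,g'\in\mathcal L_2$ reach the same outputs.

1. If $d\le d_*$, then $\Pr(\mathcal E)=\tilde O(n^{-2})$. Consequently, with high probability the layout has pairwise-distinct lightcones and all its gates are forward-live.
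2. If $d>d_*$ and $\mu\ge1$, then $\Pr(\mathcal E)\le(1+o(1))e^{-2\mu}+\tilde O(n^{-2})$.
3. If $d>d_*$ and $V$ is a fixed set of one or two gates of $\mathcal L_2$, then
$$\Pr\big(W(V)=|V|\text{ and all of }V\text{ is full}\big)=(1+o(1))e^{-|V|\mu}.$$
4. If $\mu\le\frac23\ln n$, the set $\Phi$ of full gates in $\mathcal L_2$ has size $(1+o(1))me^{-\mu}$ with high probability.

*Proof.* Suppose first that $d\ge d_*$, and reveal every junction except the last. Put $p=e^{-x/k}\le n^{-c}$, so that $\mu=mp^k$. Let $N(g)$ be the set of gates in $\mathcal L_{d-1}$ missed by $g$.

If $\mu\ge1$, then $p\ge m^{-1/2}$. Except with probability $\tilde O(n^{-2})$, (3) supplies subsets of $N(g)\setminus N(g')$ and $N(g')\setminus N(g)$, each of size $(1-O(\ln^{-3}n))mp$. On $\mathcal E$, no $k$-subset of either is hit. Lemma 5.4(2) gives
$$\Pr(\mathcal E)\le\exp\big(-(2-O(\ln^{-3}n))\mu\big)+\tilde O(n^{-2}).$$
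This proves part 2 and the bound in part 1 at $d=d_*$. Equality of lightcones persists when layers are appended, so the latter bound holds at smaller depths, and hence for pairs in later layers. A union bound over the $O(n\ln n)$ pairs of distinct children of a gate finishes part 1.

For part 3, condition on $W(V)=|V|$. By (2), each $g\in V$ has $|N(g)|=(1+O(\ln^{-3}n))mp+\tilde O(1)$, and two such sets share $O(mp^2)+\tilde O(1)$ gates. The family of their $k$-subsets therefore has $\alpha=|V|\mu+o(1)$. By Lemma 5.4(2), it is not hit with probability $(1+o(1))e^{-|V|\mu}$. Given this, all of $V$ is full unless a gate in some $N(g)$ sends parallel wires. Lemma 5.4(1) bounds the conditional probability of that by $o(1)$. The failure probability of (2) is negligible because $e^{-2\mu}\ge n^{-4}$.

For part 4, let $X$ count the full gates of weight one. Part 3 gives $\mathbb EX=(1+o(1))me^{-\mu}\ge cn^{1/3}$. Separating close pairs from the others gives
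$$\mathbb EX^2\le(1+o(1))(\mathbb EX)^2+\tilde O(\mathbb EX).$$
Chebyshev's inequality applies, and with high probability only $\tilde O(1)$ gates have another weight. ∎

### 5.3 The last pivots

An *outer pair* is an element of $\mathcal L_2\times\mathcal L_d$ or of $\mathcal L_1\times\mathcal L_{d-1}$. In the absence of repeated gates, a pivot requires a missed outer pair.

**Lemma 5.7 (Missed pairs).**

1. If $\lambda\to0$, then with high probability no outer pair is missed.
2. If $\lambda\to\lambda_0\in(0,\infty)$, and the ensemble is single-overlap or $k\ge3$, the number of missed outer pairs converges in law to $\mathrm{Poisson}(2\lambda_0)$.
3. If $\lambda\to\infty$ and $d>d_*$, then with high probability some forward-live gate of $\mathcal L_2$ misses a gate of $\mathcal L_d$.

*Proof.* In all cases $x\ge\frac12\ln n$. We may also assume $x\le3k\ln n$. Indeed, full gates stay full when layers are appended, so part 1 extends to larger depths for the first type of pair, and by reversal for the second.

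Split the layout at layer $\ell=\lfloor d/2\rfloor$, giving each half a copy of that layer. Identifying the copies by a uniform permutation preserves the distribution. Fix typical halves. Let $F_u$ be the set of gates in the first copy reached by $u$, and let $B_v$ be the set in the second copy reaching $v$. These sets have size $\tilde O(\sqrt n)$. For any bounded collection of pairs $(u,v)$, Lemma 5.5 gives
$$\Pr(\text{all are missed})=(1+o(1))\exp\Big(-\frac1m\Big|\bigcup F_u\times B_v\Big|\Big). \tag{4}$$
By Lemma 5.3, an outer pair has $|F_u||B_v|/m=W(u)W(v)x+o(1)$.

*Regular pairs.* Call an outer pair regular if both ends are regular. Call two such pairs adjacent if their front ends are close and their back ends are close. Each pair is adjacent to $\tilde O(1)$ others.

For regular gates that are not close, Lemma 5.3(3) bounds the relative overlap of their sets by $O(\ln^{-3}n)$. For gates in different layers, apply this to the children of the first-layer gate, or to the parents of the last-layer gate. Thus nonadjacent rectangles overlap in $o(m)$ positions.

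Distinct adjacent rectangles overlap in at most $(x/2+o(1))m$ positions. For pairs of the same type this follows from regularity. For different types the overlap is at most $k^{\ell-2}k^{d-1-\ell}=xm/k$.

Let $X$ count the missed regular pairs, and fix $r$. There are $\tilde O(m^{2j})$ tuples of $r$ distinct pairs with $j<r$ adjacency components. By (4), each is entirely missed with probability $O(e^{-(j+1/2)x})$. When $\lambda\ge c$, it follows that
$$\mathbb E(X)_r=(1+o(1))(2\lambda)^r+\sum_{j<r}\tilde O(\lambda^je^{-x/2})=(1+o(1))(2\lambda)^r. \tag{5}$$
The same holds for one type of pair, with $\lambda$ in place of $2\lambda$. For every $\lambda$, we also have $\mathbb EX=O(\lambda)$.

*Irregular pairs.* Suppose $\lambda=O(1)$. The expected number of missed pairs with two irregular ends is $\tilde O(e^{-x/4})$. Pairs with just one irregular end, of weight at least $2/3$, contribute $\tilde O(me^{-2x/3})$. Both terms vanish, so (5) proves part 2.

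Only repeated two-qubit gates remain. Their expected number in the outer layers is $O(1)$, and each contributes $O(me^{-x/2})=O(\sqrt\lambda)$ with regular partners. This proves part 1.

*A live endpoint.* If $\lambda\to\infty$, then (5) and Chebyshev's inequality give $(1+o(1))\lambda$ missed regular pairs in $\mathcal L_2\times\mathcal L_d$. If $d-1\le d_*$, all second-layer gates are forward-live with high probability, and we are done. Otherwise (1) forces $k=2$, $\nu:=\mu_{d-1}=\sqrt\lambda\to\infty$, and $\mu\to0$.

Condition on a given regular pair $(g,v)$ being missed, and let $g_1$ be a child of $g$. Consider the regular last-layer gates not close to $v$. By (4), $g_1$ misses a given one with probability $(1+o(1))\nu/m$. It misses two given ones $v',v''$ with probability $(1+o(1))(\nu/m)^{W(v',v'')}$. The number it misses therefore has mean $(1+o(1))\nu$ and variance $o(\nu^2)$. The expected number missed by $g$ is $O(\mu)=o(1)$.

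With conditional probability $1-o(1)$, then, $g$ reaches a gate that $g_1$ misses, and is forward-live. The expected number of missed regular pairs whose front end is not forward-live is $o(\lambda)$. Markov's inequality completes part 3. ∎

### 5.4 The removal cascade

In this subsection, assume $d>d_*$ and $\lambda\ge c$. Put
$$q=e^{-x/k^2},\qquad \gamma=\frac1{20k^3},\qquad s=\lceil n^{-\gamma}/q\rceil .$$
By (2), $q$ is the typical density of missed pairs between $\mathcal L_3$ and $\mathcal L_{d-1}$, and between $\mathcal L_2$ and $\mathcal L_{d-2}$. Our assumptions give
$$q\le n^{-1/(2k^2)},\qquad mq^2\ge mq^k\ge c. \tag{6}$$

**Lemma 5.8 (Finding live gates).** Fix typical values of all junctions except the first. Let $T\subseteq\mathcal L_{d-1}$ and $Y\subseteq\mathcal L_2$ satisfy $|T|\ge mq/2$ and $|Y|\le n^{1/4}$. There are distinct $h_1,\dots,h_s\in T$, parents $w_i$ of $h_i$, and disjoint sets $N_i\subseteq\mathcal L_2\setminus Y$ of size $\lfloor mq/2\rfloor$ whose members miss $w_i$ and reach $h_i$.

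Call $i$ *successful* if some first-layer gate has all its children in $N_i$. In that case $h_i$ is backward-live. With overwhelming probability, at least $s/(2\ln^2n)$ indices are successful.

*Proof.* By (6), $s=O(n^{-\gamma}mq)$, so we can greedily choose regular gates $h_i$, no two of them close. Take two parents $w_i,w_i'$ of each. Any two of these $2s$ gates have joint weight two. By (2), each misses $(1+o(1))mq$ gates of $\mathcal L_2$, and any two jointly miss $\tilde O(mq^2)$. Since $sq=O(n^{-\gamma})$, there are $(1-o(1))mq$ gates outside $Y$ that miss $w_i$ and reach the other $2s-1$ parents. Choose $N_i$ among them.

A gate with all its children in $N_i$ reaches $w_i'$ and misses $w_i$, so $h_i$ is backward-live. Divide the indices into groups of size $\lceil\ln^2n\rceil$. By Lemma 5.4(2) and (6), a given group has no success with probability at most $e^{-c\ln^2n}$. A union bound finishes the proof. ∎

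**Proposition 5.9 (Cascade).** With high probability, for every $g\in\mathcal L_2$, deleting $g$ and its parents leaves a layout with good lightcone structure.

*Proof.* Since $\mu_{d-2}=mq\ge c\sqrt m$, the mirror of Lemma 5.6(1) shows that all gates in the first $d-2$ layers are backward-live with high probability. It suffices to make the last two layers backward-live as well.

*Step 1: gates whose removal would suffice.* Consider a pair $u,u'$, both in $\mathcal L_{d-2}$ or both in $\mathcal L_{d-1}$, with $W(u,u')\ge3/2$. By (3), at least $mq/2$ gates of $\mathcal L_3$ reach exactly one of $u,u'$. Counting wires shows that they have at least $mq/2$ parents. This set of parents does not depend on the last junction.

By the mirror of Lemma 5.8, with overwhelming probability it contains a set $Y(u,u')$ of
$$y=\lceil n^{1/(4k^2)}\rceil\le s/(2\ln^2n)$$
forward-live gates. Fix typical values of all junctions except the first, such that all these sets exist.

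*Step 2: a backward and a forward pass.* Fix $g$ and a child $g_1$, and write $\omega=W(g_1)\in[1/2,1]$. By (2), $g_1$ misses $(1+o(1))mq^\omega$ gates of $\mathcal L_{d-1}$ and only $o(mq^\omega)$ gates of $\mathcal L_d$. Hence
$$T=\{h\in\mathcal L_{d-1}: g_1\text{ misses }h\text{ and reaches every child of }h\}$$
has size at least $mq/2$.

Delete $g$ and its parents. Now $g_1$ has lost a parent, so every child of a member of $T$ is backward-live by Lemma 3.2. Remove these children, then the backward-live members of $T$, and then all forward-live gates of the first layer.

*Step 3: each set $Y=Y(u,u')$ now contains a gate with no remaining parents.* We prove this with overwhelming probability, which permits a union bound over $g,u,u'$.

Apply Lemma 5.8 to $T$ and $Y$, and put $N=\bigcup_iN_i$, so that $|N|\le n^{-\gamma}m$. In the first junction, reveal only the blocks consisting entirely of ports of $N$. They determine the successful indices. With overwhelming probability there are at most $2n^{-k\gamma}m$ such blocks, by (7) in Appendix A. The successful sets $N_i$ have at least $cn^{1-\gamma}/\ln^2n$ ports in total, so at least $n^{1-2\gamma}$ of these ports remain unused.

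For $g'\in Y$, call a port *useful* if, for some successful $i$, exactly one of its gate and $g'$ reaches $w_i$. Each such $w_i$ lost the child $h_i$ in Step 2. By Lemma 3.2, a parent of $g'$ attached to a useful port is therefore removed in that step.

Each $g'$ has at least $n^{1-2\gamma}$ unused useful ports. If $g'$ reaches every successful $w_i$, use the ports of the successful sets $N_i$. Otherwise it misses some successful $w_i$, and the ports of the $(1-o(1))m$ gates reaching $w_i$ are useful.

Choose $g'\in Y$ with all ports unused, and reveal the blocks of its ports in turn. Stop if a block is inadmissible or has no useful port. By Lemma 5.4(1), each block passes with conditional probability at least $cn^{-2\gamma}$. Here no candidate block is forbidden, because $g'\notin N$. All $k$ blocks therefore pass with probability at least $cn^{-2k\gamma}$.

A trial uses at most $k^2$ ports, so we can make $\lfloor y/k^2\rfloor$ trials while losing a negligible fraction of the useful ports. Since $2k\gamma=1/(10k^2)$, all trials fail with probability at most $\exp(-cyn^{-2k\gamma})=n^{-\omega(1)}$.

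*Step 4: clearing the layout.* Consider a remaining gate in the last two layers. If it has only one parent, it is backward-live by definition. Otherwise take distinct parents $u,u'$, whose joint weight is at least $3/2$ by typicality. Step 3 supplies a member of $Y(u,u')$ that is removable or already removed. One of its children reaches exactly one of $u,u'$, so its removal makes the given gate backward-live. All remaining gates can now be removed from the back. ∎

### 5.5 Obtaining the theorem

*Proof of Theorem 5.1.* For $d\le d_*$, all claims follow from Lemma 5.6(1). Assume $d>d_*$. We use two consequences of (1).

- If $\mu\ge1$, then $d-1\le d_*$. With high probability, only first-layer gates can then violate pairwise distinctness or forward-liveness.
- If $k\ge3$ or $\lambda=O(1)$, then $\lambda_{d+1}\to0$. Adding a layer at the front and applying Lemma 5.7(1) shows that every gate of $\mathcal L_1$ is full with high probability.

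*Part 1.* If $me^{-2\mu}\to0$, apply Lemma 5.6(2) and a union bound. Otherwise $|\Phi|=(1+o(1))me^{-\mu}$, and $\Phi$ is independent of the first junction.

Suppose $me^{-2\mu}$ has a finite positive limit. By Lemma 5.6(2) and (3), the expected number of pairs of distinct children of a first-layer gate with equal, nonfull lightcones is
$$O(m)\big(o(e^{-2\mu})+\tilde O(n^{-2})\big)=o(1).$$
Up to an event of vanishing probability, distinctness therefore fails exactly when a first-layer gate has two children in $\Phi$. The expected number of inadmissible blocks is $O(1)$, and by symmetry none meets $\Phi$ with high probability. The family of $k$-sets with at least two members in $\Phi$ has
$$\alpha=(1+o(1))\binom k2|\Phi|^2/m,$$
and each gate lies in $O(|\Phi|m^{k-2})$ members. Lemma 5.4(3) gives the formula.

If $me^{-2\mu}\to\infty$, apply that lemma to a subset of $\Phi$ of size $\lfloor A\sqrt m\rfloor$, and then let $A\to\infty$.

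*Part 2.* This follows from part 1 if $k=2$ or $\mu>\frac23\ln n$. Otherwise, with high probability, every first-layer gate is full and none is repeated. Such a gate fails to be forward-live exactly when all its children lie in $\Phi$. The family of $k$-subsets of $\Phi$ has $\alpha=(1+o(1))me^{-k\mu}$. When this is bounded, inadmissible blocks are negligible as before and Lemma 5.4(2) gives the formula. When it diverges, use subsets of $\Phi$ of size $\lfloor Am^{1-1/k}\rfloor$.

*Part 3.* Suppose $\lambda\to\infty$. Lemma 5.7(3) provides a missed pair $(g,v)\in\mathcal L_2\times\mathcal L_d$ with $g$ forward-live. Choose it without revealing the first junction. By (2), only $o(m)$ gates of $\mathcal L_2$ miss $v$. By symmetry, with high probability none of the others shares a parent with $g$. All parents of $g$ are then forward-live. Remove them, remove $g$, and apply Proposition 5.9.

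Suppose $\lambda\to0$. Lemma 5.7(1) excludes every pivot except a merged one. For $k\ge3$, with high probability no outer gate is merged. For $k=2$, the expected number of merged front gates is $O(1)$, and with high probability each spans only two layers. Their children lie in $\mathcal L_3$ and are determined by the first two junctions. Since $\mu_{d-1}=\sqrt\lambda\to0$, Lemma 5.6(3) shows that these children are full with high probability. The back is symmetric.

*Part 4.* By part 3, we may assume $\lambda\to\lambda_0\in(0,\infty)$. With high probability no outer gate is merged and every first-layer gate is full. A missed pair $(g,v)\in\mathcal L_2\times\mathcal L_d$ then makes every parent of $g$ a pivot, and the mirror statement also holds. Thus a pivot exists exactly when an outer pair is missed. Lemma 5.7(2) gives its probability.

If $k\ge3$, then $\mu_{d-1}\ge cm^{1/3}$, so all second-layer gates are forward-live with high probability. Any missed pair $(g,v)$ as above therefore lets us remove the parents of $g$ and then $g$. Proposition 5.9 and its mirror finish the proof. ∎

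*Proof of Corollary 5.2.* For $d\le d_*$, use Lemma 5.6(1) and Theorem 4.2. Otherwise put $j=d-d_*$, which is at most $\Delta+1$ for large $n$. With high probability, all gates in the last $d_*$ layers are forward-live.

For each $i\le j$, apply (3) to the $d_*$ consecutive layers starting at $\mathcal L_i$. With high probability, every $G\in\mathcal L_i$ has two children such that at least $\sqrt m/2$ gates of layer $i+d_*-2$ are reached by exactly one of them. An output wire of each such gate is a witness for $G$. Its cover spans at most $j+1$ layers, has at most $k^{j+1}$ gates, and meets only boundedly many of the other covers. Two of the covers are therefore disjoint, and Theorem 4.2(b) applies. ∎

## 6 Discussion

Forward removal fails once a single gate has only full children. Alternating removal lasts $\log_k2$ layers longer, until pivots disappear altogether. Two limit laws remain undetermined within the window $\lambda=\Theta(1)$, both for $k=2$: complete alternating removal in either ensemble, and the existence of a pivot for independent layers.

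Corollary 5.2 uses the random gate list of [3], which differs from the deterministic discretization in [4]. For the latter, the fixed-architecture learning result in [4] requires only good forward lightcone structure and logarithmic depth. Theorem 5.1(2) therefore extends their two-qubit guarantee up to the sharp forward threshold.

The degree of the polynomial in Corollary 5.2 grows with $\Delta$, because the learner enumerates the gates in a cover. Reaching depth $(1+c)\log_kn$ by this route would require a way to avoid that enumeration.

## Appendix A: Proofs of the growth and wiring estimates

### A.1 Lightcone growth

*Proof of Lemma 5.3.* Reveal the wires leaving the reached gates, up to layer $\ell_0$. A *collision* occurs when a wire enters a gate already reached. Only $\tilde O(1)$ wires are involved. Given the earlier junctions, a junction has at least one collision with probability $\tilde O(n^{-1})$ and at least two with probability $\tilde O(n^{-2})$. The same bounds therefore hold for the total number of collisions.

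Without collisions, $W(V)=|V|$. A single collision, $j$ layers after $V$, gives $W(V)=|V|-k^{-j}$. For one gate, the case $k=2$, $j=1$ means that it is repeated. This proves parts 1 and 2.

For part 3, fix a set containing a fraction $\rho$ of one layer. Let $\rho'$ be the fraction of the next layer having all parents in this set. Under a uniform junction, the image of its ports is a uniform subset of size $\rho n$. The events counted by $m\rho'$ are increasing in disjoint groups of membership indicators, so they are negatively associated [10]. Chernoff bounds thus apply to their sum and its complement [11]. With $\bar\rho=(\rho n)_k/(n)_k\le\rho^k$, we obtain
$$m|\rho'-\bar\rho|\le\ln n\sqrt{m\min(\bar\rho,1-\bar\rho)}+\ln^2n \tag{7}$$
with overwhelming probability. This remains true after the single-overlap conditioning.

Now let $\rho$ be the fraction missed by $V$, which is nonincreasing from layer to layer. Put $z=\ln(1/\rho)$ and $Q=\ln^{12}n$. From layer $\ell_0$ onward, $mz\ge cQ$. While $m\rho^k\ge Q/2$, we have
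$$\ln(1/\bar\rho)=kz\big(1+O(1/(\rho n))\big),\qquad \rho n\ge\sqrt n.$$
If $\bar\rho\ge1/2$, (7) gives $|\rho'-\bar\rho|=O(z\ln^{-5}n)$. Otherwise $z\ge c$, and (7) gives $\rho'/\bar\rho=1+O(\ln^{-5}n)$. In both cases,
$$\ln(1/\rho')=kz\big(1+O(\ln^{-5}n)\big).$$
Iterating from $\ell_0$ for $O(\ln n)$ steps yields
$$\ln(1/\rho_\ell)=\big(1+O(\ln^{-4}n)\big)W(V)k^{\ell-i}/m$$
as long as $m\exp(-W(V)k^{\ell-i}/m)\ge Q$. The exponent is at most $\ln n$ in this range, so both asserted estimates follow. At the first layer outside the range, (7) leaves $O(Q)$ missed gates. Monotonicity gives (2) thereafter. A union bound covers all $V$. ∎

### A.2 Switching estimates

*Proof of Lemma 5.4.* The conditional law is uniform over the permitted partitions. Suppose unused ports $u,v$ share a block. Exchange $v$ with an unused port whose block avoids both $N$ and the gates met by the block of $v$. There are $n-o(n)$ choices, and each gives a permitted partition. Any partition arises at most $k-1$ times, since the exchanged port now shares a block with $u$. This proves the $O(1/n)$ bound.

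Let $B$ and $B'=(B\setminus\{u\})\cup\{v\}$ be admissible, unforbidden sets of unused ports. Given that $B$ is a block, exchanging $u$ and $v$ gives a permitted partition unless another port in the block of $v$ lies on $N$ or on the gate of $u$. By the bound just proved, this exception has conditional probability $O(\delta)$. Hence
$$\Pr(B'\text{ is a block})\ge(1-O(\delta))\Pr(B\text{ is a block}).$$

Any two such sets are connected by at most $2k$ exchanges, passing through a set on fresh gates outside $N$. Their probabilities therefore agree up to a factor $1+O(\delta)$. There are $(1-O(\delta))\binom{n-kj}k$ such sets. Their probabilities sum to $m-j-O(1)$, because the pair bound makes the expected number of new inadmissible blocks $O(1)$. Dividing proves part 1.

A family $\mathcal F$ corresponds to $k^k|\mathcal F|$ admissible sets of ports, and
$$k^k|\mathcal F|\Big/\binom{n-1}{k-1}=(1+O(1/n))\,\alpha(\mathcal F).$$
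Forbidding these sets one at a time and multiplying the conditional probabilities gives part 2.

Under the hypotheses of part 3, only $o(n^{(k-1)r})$ ordered $r$-tuples of these sets fail to be disjoint. By part 1, the number of them that are blocks has $r$th factorial moment $\alpha(\mathcal F)^r+o(1)$. The method of moments gives part 3. ∎

*Proof of Lemma 5.5.* Condition the permutation $\sigma$ to avoid some $D'\subseteq D$, and take $a\in A$, $b\in B$. If $\sigma(a)=b$, exchange the images of $a$ and any $w\notin A$ with $\sigma(w)\notin B$. There are at least $m-2f$ choices. The result avoids $D'$ and determines both $\sigma$ and $w$. Thus $\Pr(\sigma(a)=b)\le1/(m-2f)$, and so $\Pr(\sigma(a)\in B)=O(f/m)$.

Now let $(a,b)\in D\setminus D'$. If $\sigma(a)\notin B$, exchanging the images of $a$ and $\sigma^{-1}(b)$ gives a permutation that avoids $D'$ and sends $a$ to $b$. This map is at most $m$-to-one. Together the two bounds give
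$$\Pr(\sigma(a)=b)=(1+O(f/m))/m.$$
Forbidding the elements of $D$ one at a time proves the lemma. ∎
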